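\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcounter{proofno}
\newtheorem{claim}{Claim}[proofno]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Trial-and-Error Learning in Matching Markets\\ with Arbitrary Deviators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a decentralized two-sided market can learn a stable matching by trial and error without knowing their own preferences, provided that all of them follow the prescribed policies. We show that this guarantee can instead be given to each pair of agents separately. We construct stationary, bounded-memory, completely uncoupled policies under which any proposer and acceptor who follow them form a blocking pair in an arbitrarily small fraction of timesteps, even if every other agent is adversarial. When everyone follows them, the same policies select the proposer-optimal stable matching from any initial state. With $n$ proposers and $m$ acceptors, they can be tuned so that a compliant pair blocks in $O(nm\sqrt{T})$ of $T$ timesteps, on every sample path. A lower bound of $\Omega(\sqrt{\min\{n,m\}\,T})$ shows that the dependence on $T$ is optimal, even for agents with unlimited memory who know all preferences.
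\end{abstract}

\section{Introduction}

Many markets consist of two groups whose members must pair off, such as firms and workers or clients and servers. The usual goal is a \emph{stable} matching, in which no two agents would both gain by leaving their partners for each other. When preferences are known, a clearinghouse can compute one by deferred acceptance \cite{gs}, and uncoordinated agents can also reach one on their own \cite{rv,ackermann}.

On a freelancing platform, however, nobody assigns partners, and the value of a partnership is discovered only by trying it. One line of research treats this as a multi-armed bandit problem \cite{liu,kong,pokharel}. Another draws on learning in games \cite{young,py} to find simple policies with long-run guarantees \cite{etesami,sfm1}. Our starting point is the main theorem of Shah, Ferguson, and Marden \cite{sfm}: for every $\delta>0$, there are policies that use only an agent's own observations and make the matching stable with probability above $1-\delta$ at all late times. Their policies are stationary and need little memory, and neither side knows its preferences in advance.

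That theorem assumes that every agent follows the policies, and its construction depends on this. A content acceptor in \cite{sfm} gives priority to any proposer who was absent at the previous timestep. One proposer who appears at every second timestep can therefore separate her from her partner about half the time, even if she and her partner are each other's first choice. The difficulty is not specific to that construction. An agent who keeps arriving and leaving sets off chains of rejections and vacancies, and the compliant agents along these chains then look unreliable themselves.

Existing results cover other disturbances. Self-stabilizing algorithms recover a stable matching once faults have ceased \cite{laveau}, and robust bandit algorithms tolerate a limited corruption of rewards \cite{kg}. Closest to our setting, Chen, Gao, and Zhang \cite{cgz} allow finitely many unannounced arrivals and departures of proposers, as well as noisy utilities. Everyone present follows their protocol, and their bound charges every timestep before the last arrival or departure. Constantinescu et al.\ \cite{byz} allow arbitrary (Byzantine) behavior in a one-shot message-passing problem with known preferences. On a bipartite network without signatures, their problem is solvable exactly when fewer than half of each side, and fewer than a third of one side, are faulty. Byzantine faults have also been studied for maximal matchings without preferences \cite{brides}, and Shah and Marden \cite{deviant} study the effect of a deviant on the efficiency of uncoupled learning.

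We ask whether \textbf{two agents can avoid forming a blocking pair by following simple learning policies, no matter what the rest of the market does}. Theorem~\ref{thm:main} shows that they can, in all but a small fraction of timesteps and with no limit on the number of deviators on either side. It contains the main theorem of \cite{sfm} as the case of no deviators, and it keeps stationarity and bounded memory. Theorem~\ref{thm:any} shows that one unbounded counter per agent gives a vanishing fraction from any initial state. Theorem~\ref{thm:lower} shows that the $\sqrt{T}$ rate in Theorem~\ref{thm:main} cannot be improved. To our knowledge, no earlier learning policy has a pairwise guarantee of this kind.

\section{Model}

We use the market and the repeated game of \cite{sfm}, and we allow some agents to deviate.

\subsection{Markets and Matchings}

A market has a set $\PP$ of $n$ proposers (``he'') and a set $\A$ of $m$ acceptors (``she''). Each agent $v$ has an injective utility function $U_v$ with values in $[0,1)$, defined on the opposite side together with the option $\emptyset$ of staying single. We assume $U_v(\emptyset)=0$ and write $x\succ_v y$ for $U_v(x)>U_v(y)$.

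The partner of $v$ in a matching $\mu$ is $\mu_v$, which may be $\emptyset$. A pair $(P,A)\in\PP\times\A$ \emph{blocks} $\mu$ if $A\succ_P\mu_P$ and $P\succ_A\mu_A$, and $\mu$ is \emph{stable} if no pair blocks it. There is a stable matching $\mu^{\PP}$ that every proposer weakly prefers to all other stable matchings, and an analogous matching $\mu^{\A}$ for the acceptors \cite{gs}.

\subsection{Games, Learning, and Deviators}

At each timestep $t=1,2,\dots$, every proposer either proposes to one acceptor or \emph{idles}. Every acceptor then sees the set $S^t$ of proposers who chose her, and either accepts one of them or idles. The accepted proposals form the matching $\mu^t$, and each agent $v$ observes $U_v(\mu_v^t)$.

A policy is \emph{completely uncoupled} if it uses only the agent's own actions, utilities, and proposal sets. It is \emph{stationary} if it acts on and updates an internal state by rules that do not depend on $t$. It has \emph{bounded memory} if this state consists of a fixed number of utility values and a fixed number of bits. In our constructions all proposers share one policy and all acceptors share another. Each agent orders the opposite side arbitrarily, and no common labeling is needed.

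Agents who follow the policies are \emph{compliant}, and the others are \emph{deviators}. Deviators may know the market, observe all past actions, and coordinate. We say that they \emph{tremble} if there is some $\eta>0$ such that at every timestep, given the entire past, they all idle with probability at least $\eta$. This holds trivially when there are no deviators, and we assume it only where stated.

For an interval $I$ of timesteps, let
\[
b_{P,A}(I)=\bigl|\{t\in I : (P,A)\text{ blocks }\mu^t\}\bigr|.
\]
Blocking is judged against the partners that $P$ and $A$ actually have at time $t$. An agent abandoned by a deviator counts as single.

\section{Robust Trial-and-Error Learning}

Our main result bounds $b_{P,A}$ using only the compliance of $P$ and $A$. Given $\eps\in(0,1]$, call the pair \emph{protected from time $\tau$} if every finite interval $I\subset[\tau,\infty)$ satisfies
\begin{equation}\label{eq:protected}
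b_{P,A}(I)\le \eps|I|+300\,n^2m^2/\eps .
\end{equation}

\begin{theorem}\label{thm:main}
For all $n$, $m$, and $\eps\in(0,1]$, there are stationary, bounded-memory, completely uncoupled policies, each with a default initial state, such that the following hold in every market with $n$ proposers and $m$ acceptors.
\begin{enumerate}
\item[(a)] Any compliant proposer and acceptor who start in the default state are protected from time $1$, on every sample path and whatever the other $n+m-2$ agents do.
\item[(b)] From arbitrary initial states, if the deviators tremble, then all compliant pairs are protected from a random time with finite expectation.
\item[(c)] From arbitrary initial states, if all agents comply, then
\[
\lim_{t\to\infty}\mathbb{P}[\mu^t=\mu^{\PP}]\ge 1-nm\eps/2 .
\]
\end{enumerate}
\end{theorem}

With $\eps=\delta/(nm)$, part (c) gives Theorem~1 of \cite{sfm}. Part (a) adds that, for any set of deviators, the long-run fraction of timesteps at which some compliant pair blocks is at most $\delta$. For a given horizon $T$, the choice $\eps=\min\{1,17nm/\sqrt{T}\}$ in part (a) yields
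\begin{equation}\label{eq:sqrt}
b_{P,A}([1,T])\le 35\,nm\sqrt{T}.
\end{equation}

\subsection*{Robust Trial-and-Error Learning Policies}

We describe the policies here and analyze them in the Appendix. Time is divided into cycles, and in each cycle the agents run deferred acceptance afresh by trial and error. As in the analysis of truncated deferred acceptance \cite{floreen}, we use the fact that each proposer can be turned away only a few times in one run. Within a cycle, a compliant proposer never leaves an acceptor who still wants him, even if a better partner has become free. This stops vacancy chains, and it lets an acceptor safely blacklist anyone who does leave. Each deviator can then spoil only one of her cycles before the list is cleared, an accounting familiar from dispute control in secure computation \cite{dispute}. Set
\[
r=n(m+1),\quad \rho=2nm,\quad
L=\Bigl\lceil \tfrac{48nm^2}{\eps}\Bigr\rceil,\quad
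R=\Bigl\lceil \tfrac{4n}{\eps}\Bigr\rceil .
\]

\emph{The market phase.} A \emph{visit} is a maximal run of consecutive timesteps in which a proposer proposes to the same acceptor. To \emph{open} a visit, he idles for one timestep and then proposes to her once, ignoring the answer.

In his market phase, a proposer runs Algorithm~\ref{alg:p}. He \emph{probes} every acceptor, \emph{courts} the best one below a ceiling $\overline{u}$, and lowers the ceiling when that courtship fails. The algorithm is cut off when the phase ends. If it calls for opening a visit in the last two timesteps of the phase, he idles instead. Every visit in the market phase therefore has length at least two.

\begin{algorithm}[t]
\caption{Proposer's market phase}\label{alg:p}
\begin{algorithmic}[1]
\State $\overline{u}\gets 1$
\For{$m$ iterations}
  \State $(\underline{a},\underline{u})\gets(\emptyset,0)$
  \For{each acceptor $A$}
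    \State \emph{probe} $A$: open a visit, then propose up to $n$ more times, stopping at the first acceptance
    \If{accepted with utility $u\in(\underline{u},\overline{u})$}
      \State $(\underline{a},\underline{u})\gets(A,u)$
    \EndIf
  \EndFor
  \State \textbf{if} $\underline{a}=\emptyset$ \textbf{then} exit the loop
  \State \emph{court} $\underline{a}$: open a visit, then propose until she has refused $r$ times in total
  \State $\overline{u}\gets\underline{u}$
\EndFor
\State \emph{retire}: idle for the rest of the phase
\end{algorithmic}
\end{algorithm}

In her market phase, an acceptor runs Algorithm~\ref{alg:a}. As in \cite{sfm}, she keeps a \emph{baseline} partner $\underline{a}$ and replaces him only when a better proposer has been tried and has stayed. She also keeps a \emph{blacklist} $X\subseteq\PP$, which carries over between phases. Let $\hat S^t=S^t\cap S^{t-1}$. A proposer is \emph{waiting} at time $t$ if he lies in $\hat S^t\setminus X$ and has had fewer than $m+1$ trials with her in this phase.

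\begin{algorithm}[t]
\caption{Acceptor's market phase}\label{alg:a}
\begin{algorithmic}[1]
\State $(\underline{a},\underline{u})\gets(\emptyset,0)$
\For{each timestep $t$ of the phase}
  \If{some $P\in\hat S^t$ had a trial at $t-1$ that gave her utility $u>\underline{u}$}
    \State $(\underline{a},\underline{u})\gets(P,u)$
  \EndIf
  \State \textbf{if} $\underline{a}\ne\emptyset$ and $\underline{a}\notin\hat S^t$ \textbf{then} add $\underline{a}$ to $X$\label{line:black}
  \If{some proposer is waiting}
    \State \emph{trial}: accept the first waiting proposer in cyclic order after the one tried last
  \Else
    \State accept $\underline{a}$ if $\underline{a}\in\hat S^t$, and idle otherwise
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{The cycle.} Each agent has a private clock that runs through $0,1,\dots,L-1$. After clock value $L-1$, the agent flips a fair coin. If it shows heads and the agent has not been \emph{held} in this cycle, the agent \emph{pauses}, that is, idles for one extra timestep. The next cycle then begins. Pauses allow clocks to drift into agreement, while holds keep them from drifting apart. The rule that an agent may not pull too far away from any neighbor comes from asynchronous unison \cite{unison}.

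Holds are communicated through visits of length one, which we call \emph{knocks}. A proposer acts as follows, according to his clock.
\begin{itemize}
\item In $[\rho,2\rho)$, he knocks at each odd clock value, $n$ times on each acceptor. He is held if any knock is accepted.
\item In $[4\rho,L)$, he runs his market phase.
\end{itemize}
An acceptor acts as follows, according to hers.
\begin{itemize}
\item In $[1,\rho)$, she idles. She is held if she receives a knock, which she recognizes one timestep later.
\item In $[2\rho,3\rho)$, she accepts the first proposer in $S^t\setminus S^{t-1}$ whom she has not yet accepted in this cycle, if any.
\item In $[3\rho,L-\rho)$, she runs her market phase.
\end{itemize}
Agents idle at all other clock values. An acceptor counts her cycles modulo $R$ and empties $X$ at the start of every $R$th cycle. Apart from this count and $X$, all variables are reset at clock value $0$. In the default state, the clock and the count are $0$ and $X$ is empty.

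Each agent stores two utility values. In addition, a proposer stores $O(\log(2nm/\eps))$ bits and an acceptor stores $O(n\log(2m)+\log(1/\eps))$ bits. For comparison, an acceptor in \cite{sfm} stores two utility values and $O(n)$ bits.

\section{Arbitrary States and Arbitrary Deviators}

Part (b) of Theorem~\ref{thm:main} assumes trembles because deviators could otherwise hold two agents at different clock values forever. Our second result removes this assumption at the cost of a counter whose length grows logarithmically with time. It also needs neither a horizon nor a tolerance $\eps$.

\begin{theorem}\label{thm:any}
For all $n$ and $m$, there are deterministic, stationary, completely uncoupled policies, with bounded memory apart from one integer counter per agent, such that the following holds. In every market of that size, from any initial states, and whatever the other agents do, every compliant pair satisfies
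\[
b_{P,A}([1,T])=O\bigl((nm^2+\log T)\sqrt{T}\bigr)
\]
for all $T\ge T_0$. The implied constant is absolute, and $T_0$ depends only on the initial counters of $P$ and $A$.
\end{theorem}

\subsection*{Policies with Growing Cycles}

Each agent has a positive counter that increases by one at every timestep. Cycle $k$ consists of the counter values in $[k^2,(k+1)^2)$. Let $g_k=\lfloor\log_2k\rfloor$. A proposer runs Algorithm~\ref{alg:p} on $[k^2+2g_k,(k+1)^2)$, and an acceptor runs Algorithm~\ref{alg:a} on $[k^2+g_k,(k+1)^2-g_k)$. Both idle otherwise. An acceptor empties $X$ at the start of cycle $k$ whenever $k$ is a power of two. The counters are never synchronized, but the margin $g_k$ eventually exceeds their difference.

\section{What Deviators Can Achieve}

Deviators can always cause some instability. Consider the \emph{ranked market}, in which all proposers have preferences $A_1\succ\dots\succ A_m$ and all acceptors have preferences $P_1\succ\dots\succ P_n$. If $n=m=2$ and $\mu^t$ would be stable, then $P_1$ can make $(P_2,A_1)$ block simply by idling at time $t$. This is why our guarantees against deviators count timesteps. Our third result bounds that count from below.

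\begin{theorem}\label{thm:lower}
Let $k=\min\{n,m\}\ge2$ and $T\ge k$. Assign any completely uncoupled policies to the agents of the ranked market. They may have unlimited memory and may depend on the market, on $T$, and on the agent. Then there are a pair $(P,A)$ and a behavior of the proposers other than $P$ such that, with $P$ and all acceptors compliant,
\[
\mathbb{E}\bigl[b_{P,A}([1,T])\bigr]\ge\sqrt{kT}/900 .
\]
\end{theorem}

Together with \eqref{eq:sqrt}, this shows that the best achievable pairwise guarantee is $\Theta(\sqrt{T})$ for all fixed $n,m\ge2$. Taking $T$ to be a small multiple of $k/\eps^2$ shows that the additive term in \eqref{eq:protected} must grow like $1/\eps$ as $\eps\to0$. The proof builds on an observation used in \cite{cgz}: a proposer can detect a hidden vacancy only by making proposals that disturb the matching.

Theorem~\ref{thm:main} also limits what a deviator can gain. In \cite{sfm}, the acceptors steer the market to $\mu^{\A}$ by changing their policy. Against our policies, no strategy takes a single agent beyond its best stable partner, except in a small fraction of timesteps.

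\begin{corollary}\label{cor:gain}
Suppose that all agents except $v$ follow the policies of Theorem~\ref{thm:main} from the default state. In any interval $I$, there are at most $nm(\eps|I|+300n^2m^2/\eps)$ timesteps at which $v$ strictly prefers $\mu_v^t$ to its best stable partner.
\end{corollary}

In view of Theorem~\ref{thm:main}(c), a lone proposer can thus raise his long-run average utility by at most $O(nm\eps)$ by deviating.

\section{Conclusion}

We showed that stability can be learned one pair at a time. Two agents who follow completely uncoupled policies rarely block, regardless of what everyone else does, and the optimal number of blocking timesteps grows as $\sqrt{T}$.

Three questions remain open. The bounds in \eqref{eq:sqrt} and Theorem~\ref{thm:lower} differ in their dependence on the size of the market. Our bound on the synchronization time in Theorem~\ref{thm:main}(b) is exponential, although part (a) involves no such delay. Finally, we obtain any two of bounded memory, arbitrary initial states, and unrestricted deviators, but we do not know whether all three can be had together.

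\appendix

\stepcounter{proofno}
\subsection{Proof of Theorem \ref{thm:main}}

We first analyze one market phase of a compliant pair $(P,A)$. Suppose that $P$ runs Algorithm~\ref{alg:p} during a time interval $I_P$ and $A$ runs Algorithm~\ref{alg:a} during $I_A$. The two phases are \emph{aligned} if $I_A$ begins no later than $I_P$ begins, $I_A$ ends no later than $I_P$ ends, and $P$ idles throughout $I_A\setminus I_P$. We say that $A$ \emph{dismisses} $P$ when his courtship of her ends with its $r$th refusal.

Her phase is \emph{spoiled} if the condition in line~\ref{line:black} of Algorithm~\ref{alg:a} ever holds. A baseline must have had a trial in the current phase, so he was not in $X$ when it began. Each spoiled phase therefore enlarges $X$, and
\begin{equation}\label{eq:spoiled}
\text{at most $n$ phases are spoiled between clearings of $X$.}
\end{equation}

\begin{claim}\label{c:phase}
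Suppose that the phases are aligned and that $P\notin X$ when $I_A$ begins. Whatever the other agents do, the following hold throughout $I_A$.
\begin{enumerate}
\item[(i)] $P$ is her baseline only while he courts her. From his dismissal on, her baseline is a proposer she prefers to $P$. In particular, $P$ is not added to $X$.
\item[(ii)] Until $A$ dismisses him, $P$ does not retire and courts no acceptor worse than $A$.
\item[(iii)] If her phase is not spoiled, then at all but $11nm^2$ timesteps $t\in I_P\cap I_A$,
\begin{equation}\label{eq:dich}
\begin{gathered}
\mu_P^t\succeq_PA,\quad\text{or}\\
\text{$A$ has dismissed $P$ and }\mu_A^t\succ_AP .
\end{gathered}
\end{equation}
\end{enumerate}
\end{claim}

\begin{proof}
(i) While opening a visit, $P$ is not in $\hat S^t$ and gets no trial. A trial during a probe ends the probe, and $P$ idles at the next timestep. Hence a probe uses at most one trial and never makes him the baseline. He courts $A$ at most once, because his ceiling strictly decreases. Up to the end of that courtship he is therefore never an absent baseline, and he stays outside $X$.

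Suppose that $A$ dismisses him. She gives at most $(n-1)(m+1)<r$ trials to other proposers, so one of his $r$ refusals occurs at a time $t$ when nobody is waiting. Since $P\in\hat S^t\setminus X$, he has already had $m+1$ trials. At most $m$ of them belong to probes, so one took place during the courtship, at a time $t'<t$. He was still present at $t'+1$, so her baseline utility is at least $U_A(P)>0$ from then on. Her baseline at time $t$ is not $P$, since otherwise she would have accepted him. By injectivity, it is a proposer she prefers to $P$. Her baseline only improves during the phase, which proves (i).

(ii) Consider a probe of $A$ made before he courts her. He has had fewer than $m$ trials, so after the opening he is waiting until he is accepted. Under the cyclic order, each other proposer is tried at most once before him, so he is accepted within $n$ timesteps. Consequently, as long as his ceiling exceeds $U_P(A)$, each completed round of probes selects $A$ or a better acceptor. A failed courtship of a better acceptor leaves the ceiling above $U_P(A)$. There are at most $m-1$ such courtships, so he does not exhaust the $m$ iterations before courting $A$.

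(iii) Discard the timesteps at which $P$ is probing (at most $m^2(n+2)$), those at which he is opening a courtship or being refused in one (at most $m(r+2)$), those at which $A$ gives a trial (at most $r$), and the last two of $I_P$. Their number is at most
\[
m^2(n+2)+n(m+1)^2+2m+2\le 11nm^2 .
\]
Let $t$ be a remaining timestep. If $A$ has not dismissed $P$, then by (ii) he is courting an acceptor at least as good as $A$, and she accepts him. If $A$ has dismissed him, then by (i) she prefers her baseline to $P$. The baseline lies in $\hat S^t$ because the phase is not spoiled, and she accepts him because there is no trial.
\end{proof}

Next we turn to the clocks. A cycle of $P$ beginning at time $s_P$ and a cycle of $A$ beginning at time $s_A$ are \emph{in step} if $|s_A-s_P|\le\rho$.

\begin{claim}\label{c:step}
If two cycles of a compliant pair are in step, then their market phases are aligned and the next two cycles are in step, whatever the other agents do.
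\end{claim}

\begin{proof}
Let $d=s_A-s_P$. On his clock, her market phase is $[3\rho+d,L-\rho+d)$. It begins in $[2\rho,4\rho]$ and ends no later than his. Since he idles in $[2\rho,4\rho)$, the phases are aligned.

The offset $d$ rises by one if only $A$ pauses, falls by one if only $P$ pauses, and is otherwise unchanged. It thus suffices to show that $A$ is held when $d=\rho$ and that $P$ is held when $d=-\rho$. If $d=\rho$, his knocks fall in $[1,\rho)$ on her clock, so she is held. If $d=-\rho$, they fall in $[2\rho,3\rho)$. Until she accepts him, each of his $n$ knocks on her makes her accept someone new. There are only $n-1$ other proposers, so she accepts one of his knocks and he is held.
\end{proof}

\begin{claim}\label{c:protect}
Suppose that two cycles of a compliant pair are in step and that $P\notin X$ when her market phase in that cycle begins. Then the pair is protected from the beginning of his cycle.
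\end{claim}

\begin{proof}
By induction using Claims~\ref{c:phase} and~\ref{c:step}, all later cycles are in step and $P$ never enters $X$. In each cycle, his clock values $[4\rho,L-2\rho)$ lie in both market phases. We call them the \emph{core} of his cycle. At most $6\rho+1\le13nm^2$ timesteps of the cycle lie outside the core. Condition~\eqref{eq:dich} rules out blocking, so when her phase is not spoiled, the pair blocks at most $24nm^2\le\eps L/2$ times in his cycle.

An interval $I$ meets $K\le|I|/L+2$ of his cycles. By \eqref{eq:spoiled}, her phase is spoiled in at most $n(K/R+2)$ of them, and each has length at most $L+1\le2L$. Since $2n/R\le\eps/2$,
\begin{align*}
b_{P,A}(I)&\le \eps LK/2+2Ln(K/R+2)\\
&\le \eps LK+4nL\le\eps|I|+6nL .
\end{align*}
Finally, $L\le49nm^2/\eps$ gives \eqref{eq:protected}.
\end{proof}

Two agents in the default state satisfy the hypothesis of Claim~\ref{c:protect} at time $1$. This proves part (a). For the other parts, we show that the clocks come to agree.

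\begin{claim}\label{c:sync}
Suppose that the deviators tremble, and let $M=L^2+4L$. Given any history before a time $t_0$, with probability at least $(\eta2^{-(n+m)})^{M}$ all compliant agents begin a cycle at one common time in $[t_0,t_0+M]$.
\end{claim}

\begin{proof}
We first record who can hold whom. Once compliant agents have begun a cycle, a proposer knocks only in $[\rho,2\rho)$ on his clock, and an acceptor accepts a knock only in $[2\rho,3\rho)$ on hers. Comparing these windows with the rules for being held gives the following fact.
\begin{enumerate}
\item[$(*)$] Let $v$ and $w$ be compliant, let $v$ begin a cycle at time $s$, and suppose that $w$ has begun a cycle by then. If $w$ causes $v$ to be held in this cycle, then $w$ began a cycle strictly between $s-2\rho$ and $s$.
\end{enumerate}

We now let all deviators idle for the $M$ timesteps starting at $t_0$, and we prescribe the coin flips in these timesteps as a function of the states at $t_0$. Any such prescription is realized with at least the stated probability.

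At first, let all coins show tails. Each compliant agent then begins a cycle by time $t_0+L$, and thereafter begins cycles in a fixed residue class modulo $L$. Since $4\rho m<L$, there is a time $a\in[t_0+2L,t_0+3L)$ at distance at least $2\rho$ from the residue class of every compliant acceptor. Give the number $0$ to the cycle of $v$ that begins in $[a,a+L)$, and let $h_v(0)$ be its starting time. Every compliant proposer $P$ and acceptor $A$ then satisfy
\begin{equation}\label{eq:gap}
|h_P(k)-h_A(k)|\le L-2\rho
\end{equation}
for $k=0$.

As long as the integers $h_v(k)$ are not all equal, define $h(k+1)$ by adding one to every smallest entry of $h(k)$. This increases no difference in absolute value, so \eqref{eq:gap} persists. All entries are equal after fewer than $L$ steps, and they remain below $a+L$. At the end of cycle $k$, prescribe heads exactly for the agents whose entry $h_v(k)$ is smallest.

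We show by induction that cycle $k$ of each $v$ begins at time $h_v(k)+kL$. Assume this for $k$. It suffices to check that an agent $v$ with smallest entry is not held in cycle $k$. Let $s=h_v(k)+kL$, and let $w$ be a compliant agent on the other side. Cycle $k$ of $w$ begins no earlier than $s$. By \eqref{eq:gap}, it begins no later than $s+L-2\rho$, so the preceding cycle of $w$ began no later than $s-2\rho$. By $(*)$, $w$ does not hold $v$. Idle deviators hold nobody, which completes the induction. When the entries become equal, all compliant agents begin a cycle together, before time $a+L^2\le t_0+M$.
\end{proof}

Applying Claim~\ref{c:sync} to successive blocks of timesteps shows that the first common start $\tau_0$ has finite expectation. From then on, all compliant pairs are in step. Every compliant acceptor empties $X$ within $R$ cycles, so by Claim~\ref{c:protect} all compliant pairs are protected from time $\tau_0+R(L+1)$. This proves part (b). For part (c), assume that all agents comply.

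\begin{claim}\label{c:opt}
Almost surely, the timesteps with $\mu^t\ne\mu^{\PP}$ have upper density at most $nm\eps/2$.
\end{claim}

\begin{proof}
Number everyone's cycles from $\tau_0$, and fix a cycle number by which all blacklists have been emptied. By Claim~\ref{c:phase}(i), they stay empty and no phase is spoiled. Consider the timesteps up to the earliest end of an acceptor's market phase with this number. They include the core of every proposer's cycle.

We claim that during these timesteps no proposer $P$ is dismissed by $\mu^{\PP}_P$. The argument is that of \cite{gs}. Take an earliest such dismissal, say of $P$ by $A$. By Claim~\ref{c:phase}(i), her baseline is some $Q\succ_AP$ who began courting her earlier. By Claim~\ref{c:phase}(ii), $Q$ had by then been dismissed by every acceptor he prefers to $A$. By the choice of the earliest dismissal, none of these is $\mu^{\PP}_Q$, and neither is $A=\mu^{\PP}_P$. Hence $(Q,A)$ blocks $\mu^{\PP}$, a contradiction.

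For each pair, discard the at most $24nm^2$ timesteps per cycle that lie outside the core or violate \eqref{eq:dich}. Over all pairs, the discarded timesteps have upper density at most $nm\cdot24nm^2/L\le nm\eps/2$. At any remaining timestep, $\mu^t$ is stable. Moreover, \eqref{eq:dich} applied to the pairs of $\mu^{\PP}$ gives $\mu^t_P\succeq_P\mu^{\PP}_P$ for every $P$. Therefore $\mu^t=\mu^{\PP}$.
\end{proof}

It remains to pass from time averages to individual timesteps. In a fixed market and from fixed initial states, the joint state is a finite Markov chain, and it determines $\mu^t$. By Claim~\ref{c:sync}, every recurrent class contains a state $x$ in which all clocks read $0$. By $(*)$, nobody is held in the cycle that follows.

Consider two paths from $x$. On the first, nobody pauses for two cycles. On the second, everybody pauses after the first cycle and nobody pauses after the second. Both paths have positive probability. The pause changes neither the blacklists nor the cycle counts, so the two paths end in the same state. Their lengths are $2L$ and $2L+1$, so the class is aperiodic.

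It follows that $\mathbb{P}[\mu^t\ne\mu^{\PP}]$ converges. Its limit equals the limit of its time averages, which is at most $nm\eps/2$ by Claim~\ref{c:opt} and Fatou's lemma. This proves part (c). \qed

\stepcounter{proofno}
\subsection{Proof of Theorem \ref{thm:any}}

The counter of $P$ exceeds that of $A$ by a constant $d$, possibly negative. Let $k_0$ be a power of two such that $g_{k_0}\ge|d|$ and $k_0^2$ exceeds both initial counters, and put $T_0=k_0^4$. For $k\ge k_0$, her $k$th market phase is
\[
[k^2+g_k+d,\ (k+1)^2-g_k+d)
\]
on his counter. It begins in $[k^2,k^2+2g_k]$ and ends no later than his, so the phases are aligned. At most $4g_k$ timesteps of his cycle lie outside their intersection. She empties $X$ at the start of cycle $k_0$, so by induction Claim~\ref{c:phase} applies to every cycle $k\ge k_0$.

Let $T\ge T_0$. At most $k_0^2\le\sqrt{T}$ timesteps precede his cycle $k_0$, and up to time $T$ his cycle number is at most $K=\lfloor\sqrt{2T}\rfloor$. A cycle in which her phase is not spoiled contributes at most $11nm^2+4g_K$ blocking timesteps. By \eqref{eq:spoiled}, at most $n$ cycles with $2^j\le k<2^{j+1}$ are spoiled, and each has length $2k+1<2^{j+2}$. Summing over $2^j\le K$, the spoiled cycles contribute at most $8nK$. Hence
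\[
b_{P,A}([1,T])\le\sqrt{T}+(11nm^2+4\log_2K+8n)K ,
\]
which is the stated bound. \qed

\stepcounter{proofno}
\subsection{Proof of Theorem \ref{thm:lower}}

Let $B$ be the supremum of $\mathbb{E}[b_{P,A}([1,T])]$ over all pairs $(P,A)$ and all behaviors of the other proposers. Put $q=\lfloor(k+2)/4\rfloor$ and $\ell=\lfloor\sqrt{qT}\rfloor$. Then $4q-2\le k\le5q$ and $1\le q\le\ell\le T$. Since $400\sqrt5<900$, it suffices to prove $B\ge\sqrt{qT}/400$. This is immediate if $B>\ell/8$, so assume $B\le\ell/8$.

Call $A_1,\dots,A_q$ the \emph{top} acceptors and $P_{2q},\dots,P_{3q-1}$ the \emph{low} proposers. The \emph{reference run} is the run in which everyone complies.

\begin{claim}\label{c:poll}
Let $P$ be a low proposer, and let $I\subseteq[1,T]$ be an interval of length $\ell$. In the reference run, the number $Z$ of his proposals to top acceptors during $I$ satisfies $\mathbb{E}[Z]\ge q/4$.
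\end{claim}

\begin{proof}
Fix $j\le q$, and let $E_j$ be the event that $P$ makes no proposal to $A_j$ during $I$ in the reference run. Consider the following behavior of the other proposers. They comply until $I$ begins. They then jointly simulate a copy of $A_j$, starting from her true history. Whenever the policy of one of them prescribes a proposal to $A_j$, he submits it to the copy, idles in the real market, and continues as if the copy's answer were real.

Couple this run with the reference run so that the copy uses the random choices of $A_j$. Until $P$ first proposes to $A_j$ in $I$, the histories of $P$, of the other acceptors, and of all simulated policies agree with those in the reference run. On $E_j$, the real $A_j$ is therefore single throughout $I$, while $P$ has his reference partners. If also $Z<q/2$, then $P$ has no top partner in at least $\ell-q/2\ge\ell/2$ timesteps of $I$, and $(P,A_j)$ blocks in each of them. Thus
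\[
\tfrac{\ell}{2}\,\mathbb{P}[E_j\cap\{Z<q/2\}]\le B .
\]
When $Z<q/2$, at least $q/2$ of the events $E_1,\dots,E_q$ occur. Summing over $j$ gives $\mathbb{P}[Z<q/2]\le4B/\ell\le1/2$, and the claim follows.
\end{proof}

\begin{claim}\label{c:cost}
If $z$ low proposers propose to top acceptors at time $t$, then at least $qz/2$ pairs $(P_i,A_j)$ with $i,j\le k$ block $\mu^t$.
\end{claim}

\begin{proof}
Consider one such proposal, from $P_i$ to $A_j$. If it is refused, then $P_i$ is single. At most $i-1$ acceptors have a partner they prefer to him, so he blocks with at least $k-i+1\ge q$ of $A_1,\dots,A_k$. Suppose instead that it is accepted. At most $j-1$ proposers have a partner they prefer to $A_j$, so she blocks with at least $i-j\ge q$ of $P_1,\dots,P_{i-1}$. Each blocking pair is counted at most once through its proposer and at most once through its acceptor.
\end{proof}

The horizon contains $\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint intervals of length $\ell$. By Claim~\ref{c:poll}, the expected number of proposals from low proposers to top acceptors in the reference run is at least $q^2T/(8\ell)$. Compliance is one possible behavior, so in that run each pair blocks at most $B$ times in expectation. Claim~\ref{c:cost} now gives
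\[
k^2B\ge\frac{q^3T}{16\ell}.
\]
Since $k\le5q$, we conclude that $B\ge qT/(400\ell)\ge\sqrt{qT}/400$. \qed

\subsection{Proof of Corollary \ref{cor:gain}}

Every matching in our model is individually rational. The Blocking Lemma \cite[Lemma~3.5]{rs} therefore gives the following: if some proposer strictly prefers a matching $\mu$ to $\mu^{\PP}$, then $\mu$ is blocked by a pair whose proposer does not strictly prefer $\mu$ to $\mu^{\PP}$. The same holds for the acceptors and $\mu^{\A}$.

Whenever $v$ strictly prefers $\mu^t_v$ to its best stable partner, $\mu^t$ is thus blocked by a pair that does not contain $v$. Both members of that pair are compliant. Summing \eqref{eq:protected} over the at most $nm$ compliant pairs completes the proof. \qed

\end{document}
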